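# A $(\log T)^{3/8}$ Sparse-to-Dense Threshold for the Covariate-Adjusted Mean of (Nearly) Noiseless Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the minimax integrated squared error for the covariate-adjusted mean of $T$ random functions, each observed at $n\ge2$ points with error variance at most a known $\sigma^2\le1$. The design is random and uniform, and the mean has bounded derivatives up to order two. The random functions are Lipschitz in mean square and form a geometrically $m$-approximable time series. Uniformly in $T$, $n$ and $\sigma$, the minimax risk has the order
$$T^{-4/5}+\frac{(\log T)^{3/5}}{(Tn^2)^{4/5}}+\Big(\frac{\sigma}{Tn^2}\Big)^{2/3}+\Big(\frac{\sigma^2}{Tn}\Big)^{2/3}.$$
For fixed $\sigma>0$, the threshold $n\asymp T^{1/5}$ found by Liebl (2016) therefore cannot be improved. For $\sigma\le T^{-1/5}$ it drops to $n\asymp(\log T)^{3/8}$, and two points per function give the rate $T^{-4/5}(\log T)^{3/5}$ in place of $T^{-2/3}$. No estimator that is linear in the responses attains this rate: the best linear rate has the exponent $4/5$ on the logarithm. The optimal estimator predicts coarse Haar coefficients nonlinearly from finer ones.

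Keywords: functional data, covariate adjustment, minimax lower bounds, phase transition, nonlinear estimation

## 1 Introduction

Hourly electricity prices can be read as points on a daily price curve whose shape changes with the weather. Liebl (2016) formalizes this view by the model
$$Y_{it}=\mu(X_{it},Z_t)+P^c_t(X_{it},Z_t)+\epsilon_{it},\qquad i=1,\dots,n,\quad t=1,\dots,T. \tag{1}$$
Here $X_{it}$ is demand, $Z_t$ is temperature, $P_t^c$ is a centered random function with covariance $\gamma(x,x',z)$, and $\epsilon_{it}$ is an error with variance $\sigma^2$. He estimates $\mu$ by pooled local linear smoothing. With optimal bandwidths, the asymptotic mean integrated squared error has the order
$$(Tn)^{-2/3}+T^{-4/5}. \tag{2}$$
The univariate rate is thus reached at $n\asymp T^{1/5}$, beyond which his anti-proportional bandwidths apply. Below this threshold he regards the functional character of the data as hidden.

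The first term of (2) comes from a variance component proportional to $\gamma(x,x,z)+\sigma^2$. This component counts the variation of the random function as if it were measurement error. It remains even when prices lie exactly on the daily curve. We ask how much of it is unavoidable.

The answer is given by the sequences
$$r_\kappa=T^{-4/5}+\frac{(\log T)^{\kappa}}{(Tn^2)^{4/5}}+\Big(\frac{\sigma}{Tn^2}\Big)^{2/3}+\Big(\frac{\sigma^2}{Tn}\Big)^{2/3}. \tag{3}$$
We assume a uniform random design, a mean with two bounded derivatives, a geometric weak dependence condition, and a known noise bound $\sigma\le1$. The random functions are assumed to be Lipschitz in mean square, which follows from Liebl's assumption that $\gamma$ is twice continuously differentiable. For all $n\ge2$, the minimax risk then has the order $r_{3/5}$, and the minimax risk among linear estimators has the order $r_{4/5}$.

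For fixed $\sigma>0$ both orders reduce to (2). For $\sigma\le T^{-1/5}$, however, $n\asymp(\log T)^{3/8}$ points per function are necessary and sufficient for the univariate rate. Linear estimators need $n\asymp(\log T)^{1/2}$.

Local linear rates for covariate-adjusted functional data are due to Jiang and Wang (2010) and Liebl (2016, 2019). Without a covariate, Cai and Yuan (2011) found the minimax transition from sparse to dense sampling, and Zhang and Wang (2016) described it for local linear smoothers. The lower bounds of Cai and Yuan (2011), and the recent ones of Patilea and Saidi (2026), concern a noise level bounded away from zero. Wang (2003) showed that using the within-subject correlation lowers the variance constant of a kernel estimator. We know of no earlier result that gives the dependence of the minimax rate on $\sigma$ in model (1), or either of the two middle terms of (3).

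The gap between $r_{3/5}$ and $r_{4/5}$ is unusual. In ordinary regression, linear smoothers attain the optimal $L^2$ rate over Hölder balls (Stone, 1982), and their familiar failures concern spatially inhomogeneous classes (Donoho and Johnstone, 1998). Here they fail over a ball of $C^2$. The covariate is essential for this: without it, a linear estimator is rate optimal in the noiseless case.

Several of our tools are borrowed. Differencing within a unit is standard for panel data (e.g., Henderson et al., 2008). Close pairs in a random design are used for variance estimation by Shen et al. (2020). Our bound for linear estimators uses the quadratic hull argument of Donoho et al. (1990). The nonlinear estimator is modeled on the free energy recursion on a tree (Derrida and Spohn, 1988), and its analysis uses an exponential bound for dyadic martingales in the manner of Chang et al. (1985). It was suggested by the behavior of a Gaussian free field confined between two walls (Bricmont et al., 1986).

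Section 2 states the assumptions and defines the estimators. The results are presented and discussed in Section 3, and Section 4 lists their limitations. The proofs follow the references.

## 2 Model and assumptions

We consider model (1) on $[0,1]^2$ and write $\|\cdot\|$ for the $L^2$ norm. The constants $L>0$, $c_\gamma>0$ and $0<q<1$ are fixed. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide factors that depend only on these constants.

### 2.1 Assumptions

**A-AS** (Sampling) $T\ge2$, $n\ge2$ and $0\le\sigma\le1$. No relation between them is imposed.

**A-RD** (Design and errors) All $X_{it}$ and $Z_t$ are independent and uniform on $[0,1]$. The $\epsilon_{it}$ are iid with mean zero and variance at most $\sigma^2$. The design, the errors and the sequence $(P_t^c)$ are mutually independent.

**A-SM** (Smoothness) The $P_t^c$ form a stationary sequence of centered, jointly measurable random fields with
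$$\mathbb E P_t^c(x,z)^2\le L,\qquad \mathbb E\{P_t^c(x,z)-P_t^c(x',z)\}^2\le L|x-x'|^2 .$$

**A-WD** (Weak dependence) For each integer $\tau\ge1$ there are fields $P_t^{(\tau)}$, each distributed as $P_t^c$, such that
$$\sup_{t,x,z}\mathbb E\{P_t^c(x,z)-P_t^{(\tau)}(x,z)\}^2\le c_\gamma q^\tau ,$$
and such that any collection of them with indices at least $\tau$ apart is independent.

The mean belongs to $\mathcal M_\infty$, the set of $\mu\in C^2([0,1]^2)$ whose partial derivatives of orders $0$, $1$ and $2$ are bounded by $L$. For comparison we also use the larger class $\mathcal M_2$, in which the second derivatives are bounded by $L$ only in $L^2$ norm.

*Remarks on the assumptions.* The mean squared increment in A-SM is the integral of $\gamma^{(1,1,0)}(\cdot,\cdot,z)$ over $[x,x']^2$. So A-SM holds whenever $\gamma$ and its second derivatives are bounded by $L$. The covariance is unknown and may depend on $z$, and no moments beyond the second are needed.

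Assumption A-WD is a pointwise, geometric form of the $L^2$-$m$-approximability of Hörmann and Kokoszka (2010). It includes independent functions. By Cauchy–Schwarz, it implies Liebl's condition that the autocovariances decay geometrically.

Other known designs, including those with a $z$-dependent domain, reduce to A-RD with a different $L$ if $(x,z)\mapsto(F_{X|Z}(x|z),F_Z(z))$ is a $C^2$ diffeomorphism onto the unit square.

### 2.2 Estimators

We define a linear estimator, with $\kappa=4/5$, and a nonlinear one, with $\kappa=3/5$. We may assume that $T$ exceeds a constant, since otherwise the zero estimator has risk $\lesssim r_\kappa$. Let $h_0$ be the largest number of the form $2^{-j}$ with $h_0^4\le r_\kappa$.

**Expansion.** In the $Z$-direction we use the piecewise linear orthonormal basis of Alpert (1993). It contains two functions spanning the linear functions, to which we assign the scale $h_\chi=1$. For each dyadic interval $B$ with $|B|>h_0$, it also contains two functions of scale $h_\chi=|B|$. These are supported on $B$, linear on each half of $B$, and orthogonal to all linear functions. Altogether there are $2/h_0$ basis functions $\chi$. For $\mu\in\mathcal M_\infty$, Taylor's formula gives
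$$g_\chi(x):=\int\mu(x,z)\chi(z)\,dz,\qquad \sup_x|g_\chi(x)|\le M_\chi:=Lh_\chi^{5/2}. \tag{4}$$

In the $X$-direction we use Haar functions. For a dyadic interval $I$ with halves $I^-$ and $I^+$, let $H_I=\mathbb 1_{I^+}-\mathbb 1_{I^-}$. Write $g_I$ for the average of a function $g$ over $I$, and put
$$\beta_I(g)=\frac{g_{I^+}-g_{I^-}}2=\frac1{|I|}\int H_Ig .$$
Given estimates of $\beta_{0\chi}=\int g_\chi$ and $\beta_{I\chi}=\beta_I(g_\chi)$, we set
$$\hat\mu(x,z)=\sum_\chi \mathcal E\Big(\hat\beta_{0\chi}+\sum_{|I|>h_0}\hat\beta_{I\chi}H_I\Big)(x)\,\chi(z). \tag{5}$$
On each dyadic interval of length $2h_0$, the operator $\mathcal E$ replaces a step function by the linear function with the same averages on both halves.

**The linear estimator.** Let $I^*$ be the smallest dyadic interval that contains $I$ and has length at least $\min(\sigma,1/n)$. With $N=n^2-n$, define
$$U_{It}=\frac1{N|I||I^*|}\sum_{i\ne j}H_I(X_{it})\,\mathbb 1_{I^*}(X_{jt})\,(Y_{it}-Y_{jt}).$$
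The linear estimator is (5) with the coefficients
$$\tilde\beta_{0\chi}=\frac1T\sum_t\chi(Z_t)Y_{1t},\qquad \tilde\beta_{I\chi}=\frac1T\sum_t\chi(Z_t)U_{It}. \tag{6}$$

**The nonlinear estimator.** Let $\tau=\lceil(\log T)^2\rceil$, and let $w_0$ be the largest $2^{-j}$ not exceeding $1/(\tau n^2)$. Call $I$ *intermediate* if $\max(\sigma,h_0)<|I|\le w_0$. Let $J$ be the number of intermediate lengths, which may be zero. We keep (6) for all other coefficients and estimate the intermediate ones in three steps.

*Step 1: close pairs.* Form $K=\lfloor T/(2\tau)\rfloor$ blocks of $\tau$ consecutive days, separated by gaps of $\tau$ days. In each block, select the lexicographically first triple $(t,i,j)$ with $i<j$ for which $X_{it}$ and $X_{jt}$ share a dyadic interval of length $w_0$, if there is one. Assign the block to the smallest dyadic interval $I$ containing both points. Let $Y^\pm$ be the response whose design point lies in $I^\pm$, and let $p_I$ be the known probability that a block is assigned to $I$.

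*Step 2: two averages.* Fix $\chi$ and put $N_I=\lfloor Kp_I/4\rfloor$. Let $y_I$ be the average of $\chi(Z_t)(Y^+-Y^-)/2$ over the first $N_I$ blocks assigned to $I$. Let $y_I'$ be the average over the next $N_I$ blocks. If some intermediate $I$ receives fewer than $2N_I$ blocks, estimate all intermediate coefficients by zero.

*Step 3: prediction from finer scales.* Put $M=M_\chi$ and $a^2=C_1/(Tn^2)$, where $C_1=C_1(L)$ is fixed in Section S1.3. If $M\ge Ja$, take $\hat\beta_I=y_I$. Otherwise let
$$b=2(Ja^4/M)^{1/3},\qquad \operatorname{cl}(u)=\max\{-1,\min(1,u)\}.$$
Start with $D=0$ on the halves of the shortest intermediate intervals. Working from short intervals to long ones, compute
$$m_I=\frac{D_{I^-}-D_{I^+}}2,\qquad D_I=\frac{D_{I^-}+D_{I^+}}2+\frac b{10}\operatorname{cl}\Big(\frac{y_I-m_I}b\Big)\operatorname{cl}\Big(\frac{y'_I-m_I}b\Big). \tag{7}$$
The estimate $\hat\beta_I$ of $\beta_{I\chi}$ is the point nearest to $m_I$ in the interval
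$$[\min(y_I,y_I')-b,\ \max(y_I,y_I')+b]. \tag{8}$$

## 3 Main Results

For a class $\mathcal M$, let
$$R(\mathcal M)=\inf_{\hat\mu}\,\sup\ \mathbb E\|\hat\mu-\mu\|^2,$$
where the supremum runs over $\mu\in\mathcal M$ and all laws satisfying A-RD, A-SM and A-WD. Let $R_{\rm lin}(\mathcal M)$ be the same quantity with the infimum restricted to estimators of the form $\sum_{i,t}w_{it}(x,z;\mathbf X,\mathbf Z)Y_{it}$. The weights may depend arbitrarily on the design.

**Theorem 3.1** *Under the assumptions of Section 2.1, uniformly in $T$, $n$ and $\sigma$,*
$$R(\mathcal M_\infty)\asymp r_{3/5}.$$
*The nonlinear estimator of Section 2.2 attains this order.*

**Theorem 3.2** *Under the same assumptions, and with the same uniformity,*
$$R_{\rm lin}(\mathcal M_\infty)\asymp R(\mathcal M_2)\asymp r_{4/5}.$$
*The linear estimator of Section 2.2 attains this order over both classes.*

All lower bounds hold for independent Gaussian functions with a single known covariance. This covariance depends on $n$, but its $C^2$ norm is at most $L$, so it meets Liebl's smoothness and dependence conditions. In particular, generalized least squares with the true covariance cannot improve on $r_{4/5}$.

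### 3.1 The sparse-to-dense threshold

Comparing each term of (3) with $T^{-4/5}$ gives the following.

**Corollary 3.3** *Under the assumptions of Section 2.1, and along any sequences $n=n(T)$ and $\sigma=\sigma(T)$, we have $R(\mathcal M_\infty)=O(T^{-4/5})$ if and only if*
$$\sigma^2T^{1/5}+\sigma^{1/2}T^{1/10}+(\log T)^{3/8}=O(n).$$
*For linear estimators the same holds with $1/2$ in place of $3/8$.*

Table 1 shows the threshold for $\sigma=T^{-s}$. Liebl's exponent $1/5$ is the case $s=0$.

| Noise level $\sigma=T^{-s}$ | All estimators | Linear estimators |
|---|---|---|
| $0\le s\le1/15$ | $T^{1/5-2s}$ | $T^{1/5-2s}$ |
| $1/15\le s<1/5$ | $T^{1/10-s/2}$ | $T^{1/10-s/2}$ |
| $s\ge1/5$, or $\sigma=0$ | $(\log T)^{3/8}$ | $(\log T)^{1/2}$ |

Table 1: Order of the smallest $n$ for which the rate $T^{-4/5}$ is attainable.

### 3.2 Discussion of the logarithmic term

The origin of the logarithm can be seen informally for $\sigma=0$. An interval of length $w<1/n$ contains about $Tn^2w^2$ pairs of points from the same day. The difference of the two responses in such a pair has variance of order $w^2$. The factors $w^2$ cancel, so the Haar coefficients are estimated with the same variance $a^2\asymp1/(Tn^2)$ at every fine scale. Summing over $J\asymp\log T$ scales gives the risk $Ja^2$ for each $g_\chi$.

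Smoothness in the covariate supplies the bound $|g_\chi|\le M$ in (4). A linear estimator profits from this bound only when $M<\sqrt J\,a$. The next result shows that a nonlinear estimator profits as soon as $M$ is of smaller order than $Ja$.

**Proposition 3.4** *Let $|g|\le M$ on $[0,1]$, and let $I$ range over all dyadic intervals of $J$ consecutive lengths. Suppose that all $y_I,y_I'$ are independent, with means $\beta_I(g)$ and variances at most $a^2$. Then the estimates of Step 3 satisfy*
$$\sum_I|I|\,\mathbb E\{\hat\beta_I-\beta_I(g)\}^2\le C\min\big\{Ja^2,\ (Ja^4M^2)^{1/3}\big\}$$
*with an absolute constant $C$.*

The idea is to consider the soft maximum $G_I=b\log\{(e^{g/b})_I\}$ and its increments $\Delta_I=(G_{I^+}-G_{I^-})/2$. These satisfy
$$G_I=\tfrac12(G_{I^+}+G_{I^-})+b\log\cosh(\Delta_I/b),$$
and hence $\sum_I|I|\,b^2\log\cosh(\Delta_I/b)\le2Mb$. For $b\ll M$ this is much smaller than Parseval's bound $M^2$ for the $\beta_I$, so most $\Delta_I$ are small. On the other hand, $\beta_I-\Delta_I$ is a function of strictly finer Haar coefficients. The finer coefficients therefore predict $\beta_I$. Recursion (7) is a version of this identity that tolerates noise of unknown distribution.

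## 4 Conclusion

For a fixed positive noise level, the rate and threshold of Liebl (2016) for the mean are minimax optimal in our setting. The polynomial threshold is caused entirely by measurement error. When that error is small enough, two points per function give the univariate rate up to the factor $(\log T)^{3/5}$. This factor is unavoidable, and only a nonlinear estimator reaches it.

The results concern orders of magnitude, and only the mean function. The estimators use the design distribution and the bounds $L$ and $\sigma$; we do not treat adaptation to them. They also rely on the close pairs that a random design provides, so the results do not apply to a common grid.

# Supplement: Proofs

**Outline.** Section S1 proves the upper bounds and Proposition 3.4. Section S2 proves the lower bounds. Section S3 treats three special cases. Throughout, $\nu=\sigma^2/n+\sigma/n^2$.

## S1 Upper bounds

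Let $\Pi_X$ be the orthogonal projection, in the variable $x$, onto step functions on the dyadic intervals of length $h_0$. Let $\Pi_Z$ be the orthogonal projection, in $z$, onto the span of the $\chi$. This span consists of the piecewise linear functions on the same intervals.

The operator $\mathcal E$ has norm $2/\sqrt3$, and $\mathcal E\Pi_X$ reproduces functions that are linear on each dyadic interval of length $2h_0$. The usual bound for piecewise linear approximation therefore gives, for $\mu\in\mathcal M_2$,
$$\|\mathcal E\Pi_X\mu-\mu\|+\|\Pi_Z\mu-\mu\|\lesssim h_0^2 .$$
Hence every estimator of the form (5) satisfies
$$\|\hat\mu-\mu\|^2\lesssim h_0^4+\sum_\chi\Big\{(\hat\beta_{0\chi}-\beta_{0\chi})^2+\sum_{|I|>h_0}|I|(\hat\beta_{I\chi}-\beta_{I\chi})^2\Big\}. \tag{9}$$
From $h_0^4\asymp r_\kappa$ and (3) we also have
$$h_0\gtrsim T^{-1/5},\qquad \frac1{Th_0}\Big(1+\frac{(\log T)^{5\kappa/4}}{n^2}+\frac\nu{h_0}\Big)\lesssim r_\kappa. \tag{10}$$

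### S1.1 The upper bound in Theorem 3.2

**Lemma S1** *Let $\mu\in\mathcal M_2$. Let $\mathcal W$ be a set of dyadic lengths greater than $h_0$, of which $m$ exceed $\sigma$. Then*
$$\sum_\chi\Big\{\mathbb E(\tilde\beta_{0\chi}-\beta_{0\chi})^2+\sum_{|I|\in\mathcal W}|I|\,\mathbb E(\tilde\beta_{I\chi}-\beta_{I\chi})^2\Big\}\lesssim\frac1{Th_0}\Big(1+\frac m{n^2}+\frac\nu{h_0}\Big).$$

*Proof.* Put $w=|I|$, $W=|I^*|$ and $\rho=\min(\sigma,1/n)$. Expand $U_{It}^2$ as a sum over two ordered pairs $(i,j)$ and $(k,l)$. Given the design, with the points involved lying in $I^*$, the expectation of $(Y_{it}-Y_{jt})(Y_{kt}-Y_{lt})$ is $O(W^2)$ if the pairs are disjoint. It is $O(W^2+\sigma^2)$ otherwise.

The numbers of terms with four, three and two distinct indices are $O(n^4)$, $O(n^3)$ and $O(n^2)$. Their design factors are nonzero with probability at most $w^2W^2$, $wW^2$ and $wW$, respectively. Therefore
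$$\mathbb E(U_{It}^2\mid Z_t)\lesssim W^2+(W^2+\sigma^2)\Big(\frac1{nw}+\frac1{n^2wW}\Big).$$
Since $W\ge\rho$, we have $\sigma^2/(n^2W)\le\nu$. Moreover, either $W=w$, or $W<2\rho$, in which case $W\le2\sigma$ and $W\le2/n$. In both cases
$$\mathbb E(U_{It}^2\mid Z_t)\lesssim w^2+n^{-2}+\nu/w. \tag{11}$$

Given all the fields $P^c_t$, the variables $\chi(Z_t)U_{It}$ are independent over $t$. As $\int H_I=0$, their conditional means are $\beta_{I\chi}+\beta_{I\chi}(P_t^c)$, where the second term denotes the corresponding coefficient of $P_t^c$. With $\bar P=T^{-1}\sum_tP_t^c$, it follows that
$$\mathbb E(\tilde\beta_{I\chi}-\beta_{I\chi})^2\lesssim T^{-1}(w^2+n^{-2}+\nu/w)+\mathbb E\beta_{I\chi}(\bar P)^2 .$$
In the same way, $\mathbb E(\tilde\beta_{0\chi}-\beta_{0\chi})^2\lesssim T^{-1}+\mathbb E\beta_{0\chi}(\bar P)^2$.

By Bessel's inequality, the terms involving $\bar P$ contribute at most $\mathbb E\|\bar P\|^2$ in total. This is $O(1/T)$ because the autocovariances decay geometrically. For $w\le\sigma$ we have $n^{-2}\le\nu/w$. Summing the other terms over $w\in\mathcal W$ and the $2/h_0$ functions $\chi$ proves the lemma. ∎

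Now take $\kappa=4/5$ and let $\mathcal W$ contain all lengths greater than $h_0$, so that $m\lesssim\log T$. By (9), (10) and Lemma S1, the linear estimator has risk $\lesssim r_{4/5}$ over $\mathcal M_2\supset\mathcal M_\infty$. ∎

### S1.2 Proof of Proposition 3.4

If $M\ge Ja$, the minimum equals $Ja^2$ and the claim is immediate. Let $M<Ja$, so that $\eta:=a/b\le1/2$. Write $\beta_I=\beta_I(g)$ and
$$\delta_I=\frac{\beta_I-m_I}b,\quad \xi_I=\frac{y_I-\beta_I}b,\quad \xi'_I=\frac{y'_I-\beta_I}b,\quad \zeta_I=\operatorname{cl}(\delta_I+\xi_I)\operatorname{cl}(\delta_I+\xi'_I).$$
Let $\mathbb E_I$ denote expectation given the inputs at the proper subintervals of $I$. Under $\mathbb E_I$, the quantities $D_{I^\pm}$ and $\delta_I$ are fixed. The variables $\xi_I,\xi_I'$ are independent and centered, with variances at most $\eta^2$.

*One step of the recursion.* We claim that
$$\mathbb E_I\zeta_I\ge\tfrac1{16}\min(\delta_I^2,1)-\eta^4,\qquad \mathbb E_Ie^{\zeta_I/10}\le e^{\eta^4}\cosh\delta_I. \tag{12}$$
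Drop the index $I$ from $\delta,\xi,\xi',\zeta$. Put $u=\mathbb E_I\operatorname{cl}(\delta+\xi)$ and $u'=\mathbb E_I\operatorname{cl}(\delta+\xi')$, so that $\mathbb E_I\zeta=uu'$.

First let $|\delta|\le1/2$. Then
$$|\operatorname{cl}(\delta+\xi)-(\delta+\xi)|\le(|\xi|-\tfrac12)_+\le\xi^2/2 ,$$
so $u$ and $u'$ are within $\eta^2/2$ of $\delta$. Consequently
$$\delta^2/2-\eta^4\le uu'\le2\delta^2+\eta^4/2,\qquad \mathbb E_I\zeta^2\le(\delta^2+\eta^2)^2\le\delta^2/2+2\eta^4 .$$
Using $e^x\le1+x+x^2$ for $|x|\le1$, we get $\mathbb E_Ie^{\zeta/10}\le1+\delta^2/2+\eta^4$. This gives (12).

Now let $|\delta|>1/2$. By monotonicity of $\operatorname{cl}$ and the previous case, $u$ and $u'$ have the sign of $\delta$ and modulus at least $1/2-\eta^2/2\ge1/4$. Also $e^{\zeta/10}\le e^{1/10}<9/8\le\cosh\delta$. So (12) holds again.

*Summation over the tree.* Put $S_I=(g_I+D_I)/b$ and $\bar S_I=(S_{I^+}+S_{I^-})/2$. Since $g_{I^\pm}=g_I\pm\beta_I$, recursion (7) reads
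$$S_{I^\pm}=\bar S_I\pm\delta_I,\qquad S_I=\bar S_I+\zeta_I/10 .$$
The second inequality in (12) yields
$$\mathbb Ee^{S_I}\le e^{\eta^4}\,\mathbb E\big(e^{\bar S_I}\cosh\delta_I\big)=e^{\eta^4}\,\tfrac12\big(\mathbb Ee^{S_{I^+}}+\mathbb Ee^{S_{I^-}}\big).$$
At the start of the recursion, $S\le M/b$. For each of the longest intervals $I$, induction and Jensen's inequality give $\mathbb ES_I\le M/b+J\eta^4$. As $g_I\ge-M$, we obtain
$$\mathbb ED_I/b\le2M/b+J\eta^4 .$$
By (7), the sum of $|I|D_I/b$ over the longest intervals equals $\frac1{10}\sum_I|I|\zeta_I$, where this last sum runs over all $J$ lengths. The first inequality in (12), together with $\sum_I|I|=J$, now gives
$$\tfrac1{16}\sum_I|I|\,\mathbb E\min(\delta_I^2,1)\le20M/b+11J\eta^4. \tag{13}$$

*The final projection.* The interval (8) has length $b(2+|\xi_I-\xi_I'|)$. It misses $\beta_I$ only if $|\xi_I|$ and $|\xi_I'|$ both exceed $1$, and its distance from $\beta_I$ is at most $b|\xi_I\xi_I'|$. Projection onto an interval is a contraction, so
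$$|\hat\beta_I-\beta_I|/b\le\min(|\delta_I|,1)\,(2+|\xi_I-\xi_I'|)+|\xi_I\xi_I'| .$$
Square this inequality, apply $\mathbb E_I$, and use (13). With absolute constants $C'$ and $C$,
$$\sum_I|I|\,\mathbb E(\hat\beta_I-\beta_I)^2\le C'\big(Mb+Ja^4/b^2\big)\le C(Ja^4M^2)^{1/3}. \qquad ∎$$

*Stability.* We shall also need the following deterministic fact: if all inputs of Step 3 change by at most $d$, then each $\hat\beta_I$ changes by at most $2^Jd$. To see this, suppose that the $D_{I^\pm}$ change by at most $e$. Then $m_I$ changes by at most $e$, and $D_I$ by at most $e+(e+d)/5$. So $e+d$ grows by at most the factor $6/5$ at each length. Finally, $\hat\beta_I$ is the median of $m_I$ and the two endpoints of (8), and so it changes by at most $\max(e,d)$.

### S1.3 The upper bound in Theorem 3.1

Let $\kappa=3/5$ and $\mu\in\mathcal M_\infty$. A length greater than $\max(\sigma,h_0)$ that is not intermediate must exceed $w_0$. The number of such lengths is
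$$m\lesssim\log(\tau n^2)\lesssim n^2+(\log T)^{3/4}.$$
By Lemma S1 and (10), the coefficients estimated by (6) contribute $O(r_{3/5})$ to the expectation of (9). It remains to treat the intermediate coefficients when $J\ge1$. Note that $2^J\le1/h_0$, and hence $J\lesssim\log T$.

*Distribution of the selected pairs.* The probability that a block contains a selected pair is
$$p=1-\prod_{i=1}^{n-1}(1-iw_0)^\tau\ge1-e^{-\tau n(n-1)w_0/2}\ge1-e^{-1/8}.$$
The selection depends only on which intervals of length $w_0$ contain the design points. By symmetry, the interval containing the selected pair is uniformly distributed. Within it, the two points are independent and uniform. For intermediate $I$ it follows that $p_I=p|I|^2/(2w_0)$, and
$$Kp_I\asymp Tn^2|I|^2\gtrsim T^{3/5}.$$

Given assignment to $I$, the two points are independent and uniform on $I^+$ and $I^-$. So $\chi(Z_t)(Y^+-Y^-)/2$ has mean $\beta_{I\chi}$. Since $\sigma<|I|$, its second moment is at most $(L^2+L+2)|I|^2/4$. Fix $C_1=C_1(L)$ such that this bound, divided by $N_I$, is at most $a^2=C_1/(Tn^2)$.

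Let $\Omega$ be the event that every intermediate $I$ receives at least $2N_I$ blocks. It depends only on $\mathbf X$. Chernoff's bound gives $\mathbb P(\Omega^c)\lesssim h_0^{-1}e^{-cT^{3/5}}$ for some $c>0$. On $\Omega^c$, the loss from the intermediate coefficients is at most $\|\mu\|^2\le L^2$. So this event contributes $O(1/T)$ to the risk.

*Reduction to independent inputs.* Replace each $P_t^c$ by $P_t^{(\tau)}$, taken independent of the design and the errors, and mark the resulting quantities by a star. Conditioning on $\mathbf X$ and using A-WD gives
$$\mathbb E\,\mathbb 1_\Omega(y_I-y_I^*)^2\le c_\gamma q^\tau ,$$
and the same bound holds for $y_I'$. There are $O(1/h_0)$ intervals and $O(1/h_0)$ functions $\chi$. The stability bound therefore yields
$$\mathbb E\,\mathbb 1_\Omega\sum_{\chi,I}|I|(\hat\beta_{I\chi}-\hat\beta^*_{I\chi})^2\lesssim J4^Jh_0^{-2}q^\tau\lesssim1/T .$$

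Selected days are more than $\tau$ apart, so the selected starred observations are iid across blocks. Extend them to an infinite iid sequence. The subsequences assigned to different intervals are then independent iid sequences. Define $y_I^*$ and $y_I'^*$ from these subsequences; on $\Omega$ this changes nothing. For each $\chi$, the starred inputs now satisfy the hypotheses of Proposition 3.4, with $g=g_\chi$ and $M=M_\chi$.

*Summation over the covariate scales.* At most $4/h$ functions $\chi$ have scale $h$. By (4) and Proposition 3.4,
$$\sum_{\chi,I}|I|\,\mathbb E(\hat\beta^*_{I\chi}-\beta_{I\chi})^2\lesssim\sum_{h=2^{-j}}\min\big\{Ja^2h^{-1},\ (Ja^4)^{1/3}h^{2/3}\big\}.$$
The two expressions agree at $h=(Ja)^{2/5}$, and the summands decrease geometrically on either side of this value. Hence the sum is
$$\lesssim J^{3/5}a^{8/5}\lesssim(\log T)^{3/5}(Tn^2)^{-4/5}.$$
Together with (9), this proves the upper bound. ∎

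## S2 Lower bounds

Let the errors be $N(0,\sigma^2)$. Let the $P_t^c$ be independent Gaussian processes that do not depend on $z$, with covariance
$$\gamma(x,x')=c_0\big\{1+n^{-2}k(n(x-x'))\big\},\qquad k(s)=\int_{\mathbb R}e^{\mathrm is\lambda}(1+\lambda^2)^{-7/4}\,d\lambda. \tag{14}$$
The function $\lambda^2(1+\lambda^2)^{-7/4}$ is integrable, so $k$ has two bounded continuous derivatives. For a small $c_0=c_0(L)$, all derivatives of $\gamma$ up to order two are bounded by $L$. Thus A-SM and A-WD hold.

For the design $X_1,\dots,X_n$ of one day, let $\Sigma$ be the matrix with entries $\gamma(X_i,X_j)+\sigma^2\mathbb 1_{[i=j]}$. It is almost surely invertible, because the points are distinct and the spectral density in (14) is positive. For a function $f$, put
$$\mathbf f=(f(X_i))_{i\le n},\qquad Q(f)=\mathbf f^\top\Sigma^{-1}\mathbf f=\sup_{\mathbf v\neq0}\frac{(\mathbf v^\top\mathbf f)^2}{\mathbf v^\top\Sigma\mathbf v},\qquad \mathcal I(f)=\mathbb EQ(f).$$

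There is a compactly supported orthonormal wavelet $\Psi$ of class $C^2$ (Daubechies, 1988). After an integer shift, its support lies in some interval $[0,2^j]$. Let $\psi$ be a nonzero multiple of $\Psi(2^j\cdot)$ with $|\psi|\le1$. For a dyadic interval $I$, put $\psi_I(x)=\psi((x-\inf I)/|I|)$. Each $\psi_I$ is supported on $I$, and the $\psi_I$ are mutually orthogonal.

### S2.1 Information in one function

**Lemma S2** *We have $\mathcal I(1)\le1/c_0$. For $|I|=w$,*
$$\mathcal I(\psi_I)\le\frac{nw}{\sigma^2}\quad\text{if }\sigma>0,\qquad\qquad \mathcal I(\psi_I)\lesssim\frac{n^2w}{\max(w,\sigma)}\quad\text{if }w\le\frac1n .$$

*Proof.* The first two bounds follow from $\mathbf v^\top\Sigma\mathbf v\ge c_0(\mathbf v^\top\mathbf 1)^2$ and $\mathbf v^\top\Sigma\mathbf v\ge\sigma^2|\mathbf v|^2$. The second implies the third when $\sigma\ge1/n$. So assume $\sigma<1/n$ and $w\le1/n$. The value $Q(f)$ depends only on $\mathbf f$, so we may replace $\psi_I$ by any function that agrees with it at the design points.

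*Cost of a bump.* If $u(x)=\int e^{\mathrm inx\lambda}\phi(\lambda)\,d\lambda$, then Cauchy–Schwarz and (14) give
$$Q(u)\le\frac{n^2}{c_0}\int|\phi(\lambda)|^2(1+\lambda^2)^{7/4}\,d\lambda .$$
Let $u(x)=A\,v((x-x_0)/\ell)$, where $\ell\le1/n$, the function $v$ is supported on $[-1,1]$, and $\|v\|_{C^2}\lesssim1$. A change of variables and Plancherel's theorem yield
$$Q(u)\lesssim n^2A^2(n\ell)^{-5/2}. \tag{15}$$

*Interpolation.* Let $x_0$ be the midpoint of $I$. Let $d_1\le d_2\le d_3$ be the three smallest distances from $x_0$ to the design points, with $d_3=\infty$ if $n=2$. If $d_1>w/2$, then $Q(\psi_I)=0$. Otherwise put
$$\ell_j=\min\{\max(d_j,w),1/n\},\qquad j=2,3.$$
Fix a smooth function $\varphi$ that is supported on $[-1,1]$ and equals one on $[-1/2,1/2]$. We choose an interpolant $u$ in three cases.

1. If $\ell_3\le2\ell_2$ and $\ell_2=w$, take $u=\psi_I$.

2. If $\ell_3\le2\ell_2$ and $\ell_2>w$, then $d_2\ge\ell_2$. Take $u$ to be $\varphi((x-x_0)/\ell_2)$ times the value of $\psi_I$ at the nearest design point.

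3. If $\ell_3>2\ell_2$, then $\ell_2=\max(d_2,w)$ and $d_3\ge\ell_3$. Take $u$ to be $\varphi((x-x_0)/\ell_3)$ times the line that agrees with $\psi_I$ at the two nearest points. This line has slope $O(1/\ell_2)$. For $d_2\le w$ this follows from $|\psi_I'|\lesssim1/w$. For $d_2>w$ it holds because the two points are at least $d_2/2$ apart.

In each case $u$ agrees with $\psi_I$ at all design points. It also has the form required in (15), with $A=\ell_3/\ell_2$ and $\ell=\ell_3$. Hence
$$Q(\psi_I)\lesssim n^2(\ell_3/\ell_2)^2(n\ell_3)^{-5/2}\,\mathbb 1_{[d_1\le w/2]}. \tag{16}$$

*Averaging over the design.* For $w\le s\le s'$, a union bound over distinct design points gives
$$\mathbb P(d_1\le w/2,\ \ell_2\le s,\ \ell_3\le s')\lesssim(nw)(ns)(ns').$$
If $s$ or $s'$ is at least $1/n$, the corresponding condition is simply dropped, since its factor is at least one.

On the event $\ell_2\ge\sigma$, split according to $\ell_2\in(s/2,s]$ and $\ell_3\in(s'/2,s']$. Here $s$ and $s'$ are dyadic, with $\max(w,\sigma)\le s\le s'<2/n$. By (16), this event contributes to $\mathcal I(\psi_I)$ at most a constant times
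$$n^2\sum_{s,s'}\frac ws\,(ns')^{1/2}\lesssim\frac{n^2w}{\max(w,\sigma)} .$$

The event $\ell_2<\sigma$ requires $w<\sigma$ and $d_2<\sigma$. On it,
$$Q(\psi_I)\le\sigma^{-2}\sum_{i\ne j}\mathbb 1_I(X_i)\,\mathbb 1_{[|X_j-x_0|<\sigma]} ,$$
and the right side has expectation at most $2n^2w/\sigma$. ∎

**Lemma S3** *Let $f_1,\dots,f_m$ be orthogonal functions on $[0,1]$ with $\mathcal I(f_j)\le\bar{\mathcal I}$. For a dyadic length $h$ and signs $\omega_{jB}=\pm1$, put*
$$\mu_\omega(x,z)=\alpha\sum_j\sum_{|B|=h}\omega_{jB}\,f_j(x)\psi_B(z).$$
*If $T\alpha^2h\bar{\mathcal I}\le1/4$, then the risk of any estimator, averaged over all $\omega$, is $\gtrsim\alpha^2\sum_j\|f_j\|^2$.*

*Proof.* This is Assouad's argument. If two sign vectors differ only at $(j,B)$, the Kullback–Leibler divergence between their laws is $2T\alpha^2\|\psi_B\|^2\mathcal I(f_j)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. So the coefficient of $\hat\mu$ along $f_j\otimes\psi_B$ fails to have the correct sign with average probability at least $1/4$. By orthogonality, each such failure adds at least $\alpha^2\|f_j\|^2\|\psi_B\|^2$ to the loss. Sum over $j$ and $B$, using $\sum_B\|\psi_B\|^2=\|\psi\|^2$. ∎

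### S2.2 The lower bound in Theorem 3.1

It suffices to obtain each term of (3) separately. Below, $h$ is the stated value rounded down to a dyadic length. The constant $c>0$ is small enough that the condition of Lemma S3 and the required derivative bounds hold.

*The first term.* Use the single function $f=1$, with $h=T^{-1/5}$ and $\alpha=ch^2$. Then $\mu_\omega\in\mathcal M_\infty$, and Lemma S3 gives the bound $T^{-4/5}$. This also settles the case of bounded $T$, so from now on $T$ is large.

*The terms involving $\sigma$.* Let $\sigma>0$, and let $\nu'$ be either $\sigma^2/n$ or $\sigma/n^2$. Use all $\psi_I$ with $|I|=h$, where $h=(\nu'/T)^{1/6}$, and put $\alpha=ch^2$. For $\nu'=\sigma/n^2$ we may assume $n^4\le T$, since otherwise this term is below $1/T$. This assumption implies $h\le1/n$.

In both cases, Lemma S2 gives $\mathcal I(\psi_I)\lesssim h/\nu'$. The supports are disjoint, so $\mu_\omega\in\mathcal M_\infty$. Lemma S3 gives the bound $h^4\asymp(\nu'/T)^{2/3}$.

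*The logarithmic term.* We may assume $n\le\log T$, since otherwise this term is below $T^{-4/5}$. Use all $\psi_I$ with
$$T^{-1/6}\le|I|\le T^{-1/7}. \tag{17}$$
From here on, $J\asymp\log T$ denotes the number of these lengths. All of them are below $1/n$, so $\mathcal I(\psi_I)\lesssim n^2$ by Lemma S2. Take
$$h=\{J^2/(Tn^2)\}^{1/5},\qquad \alpha=ch^2/J .$$
All lengths in (17) exceed $h$, and at any point at most $J$ terms of $\mu_\omega$ are nonzero. So the derivatives of $\mu_\omega$ up to order two are $O(\alpha Jh^{-2})=O(c)$, and $\mu_\omega\in\mathcal M_\infty$. Lemma S3 gives the bound
$$\alpha^2J\asymp J^{3/5}(Tn^2)^{-4/5}. \qquad ∎$$

### S2.3 The lower bounds in Theorem 3.2

Both risks are at least $R(\mathcal M_\infty)$, so only the logarithmic term needs proof. We may again assume that $T$ is large and $n\le\log T$. Keep the family (17), but take
$$h=\{J/(Tn^2)\}^{1/5},\qquad \alpha=ch^2/\sqrt J .$$
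By Lemma S3, the average risk of every estimator over the $\mu_\omega$ is
$$\gtrsim\alpha^2J\asymp J^{4/5}(Tn^2)^{-4/5}. \tag{18}$$

*The class $\mathcal M_2$.* The functions $\mu_\omega$ and $\partial_z\mu_\omega$ are uniformly $O(\alpha J/h)=O(c)$. The derivatives of order at most two that involve $x$ are uniformly $O(\alpha h^{-2})$, because their sums over the lengths (17) are geometric. Orthogonality of the $\psi_I$ gives $\|\partial_z^2\mu_\omega\|^2\lesssim\alpha^2Jh^{-4}=c^2$. Hence $\mu_\omega\in\mathcal M_2$, and (18) bounds $R(\mathcal M_2)$ from below.

*Linear estimators.* Define a second prior as follows. Choose one of the $J$ lengths uniformly at random, keep only the terms of $\mu_\omega$ with that length, and multiply them by $\sqrt J$. The derivatives of the resulting function up to order two are $O(\sqrt J\alpha h^{-2})=O(c)$, so it lies in $\mathcal M_\infty$.

Under this prior and under the uniform prior on the $\mu_\omega$, the coefficients of the $\psi_I\otimes\psi_B$ are centered and uncorrelated, with variance $\alpha^2$. The risk of a linear estimator with finite maximal risk is a constant plus a quadratic form in these coefficients. Its averages under the two priors therefore coincide, and (18) bounds $R_{\rm lin}(\mathcal M_\infty)$ from below as well. ∎

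## S3 Further discussion

**Random straight lines.** For $n=2$ and $\sigma=0$, the logarithmic lower bounds already hold in the Gaussian random intercept and slope model, where $\gamma(x,x')=c_0(1+xx')$. In this model, $c_0Q(f)$ is the squared intercept plus the squared slope of the line that agrees with $f$ at $X_1$ and $X_2$. By scale invariance,
$$\mathcal I(\psi_I)\lesssim1+\iint_{\mathbb R^2}\frac{\{\psi(x)-\psi(x')\}^2}{(x-x')^2}\,dx\,dx'\lesssim1$$
for every $I$. This is all that the proofs of the logarithmic terms use.

**One point per function.** For $n=1$ we have $\mathcal I(\psi_I)\le|I|/c_0$. Lemma S3 with $|I|=h\asymp T^{-1/6}$ and $\alpha=ch^2$ then gives the lower bound $T^{-2/3}$, even for $\sigma=0$. So the condition $n\ge2$ is needed.

**No covariate.** Suppose that $\sigma=0$ and that $\mu$ is known not to depend on $z$. Then the minimax risk has the order $T^{-1}(1+n^{-2}\log T)$, and a linear estimator attains it. For the upper bound, repeat Section S1.1 with the single function $\chi=1$ and with $h_0\asymp T^{-1/4}$.

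For the lower bound, Lemma S3 remains valid with $h=1$ and $\psi_B$ replaced by the constant $1$. The choice $f=1$ and $\alpha=cT^{-1/2}$ gives $T^{-1}$. For $n\le\log T$, the family (17) with $\alpha=c(Tn^2)^{-1/2}$ gives $(\log T)/(Tn^2)$. It is admissible because its derivatives up to order two are $O(\alpha T^{1/3})$. In the noiseless case, the gap between linear and nonlinear estimators thus arises from the covariate adjustment.
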